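# INERTIA AND THE NUMBER OF MATRIX-VECTOR PRODUCTS NEEDED TO CLUSTER THE SPECTRUM OF A SYMMETRIC INDEFINITE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free preconditioners for a symmetric indefinite matrix $A$ of order $n$, such as the AINV$\mathcal K$ class, are guaranteed to cluster about one eigenvalue per product with $A$. We study how many products are needed, in exact arithmetic and with unlimited storage, to build a positive definite $M$ such that all eigenvalues of $MA$ lie within $\varepsilon$ of $\pm1$. If $\|A\|\le1$, $|\det A|^{-1/n}=n^{o(1)}$, and $\varepsilon\ge n^{-1/40}$, a randomized elimination uses on average at most
$$\frac n2+\frac1\pi\int_0^\infty\big|\operatorname{tr}A(A^2+y^2I)^{-1}\big|\,dy+o(n)$$
products. When the trace keeps one sign, this equals $\max\{p,q\}+o(n)$, where $(p,q)$ is the inertia of $A$. For a Gaussian perturbation of fixed size of any known matrix of bounded norm, $\max\{p,q\}+o(n)$ products are necessary and sufficient, provided that $\varepsilon\to0$ and $\varepsilon\ge n^{-\beta}$ with $\beta<1/2$. In the same model, every positive definite preconditioner built from one Lanczos run needs $n-o(n)$ products, and the exponent $1/2$ cannot be increased. An example shows that, without a known reference matrix, the inertia alone does not determine the cost.

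**Key words.** indefinite linear systems, matrix-free preconditioning, eigenvalue clustering, inertia, lower bounds

**AMS subject classifications.** 65F08, 65F10, 68Q17, 90C06

## 1. Introduction.

Let
$$Ax=b\tag{1.1}$$
be a linear system whose matrix $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, with $p$ positive and $q$ negative eigenvalues. As in truncated Newton methods for nonconvex optimization, $A$ is accessible only through matrix-vector products. Solvers such as MINRES and SYMMBK require a positive definite preconditioner. Such a preconditioner preserves the inertia, so the natural goal is two clusters. We call a symmetric positive definite $M$ an *$\varepsilon$-preconditioner* if every eigenvalue of $MA$ is within $\varepsilon$ of $1$ or $-1$.

Al-Baali, Caliciotti, Fasano, and Roma [2] construct the AINV$\mathcal K$ preconditioners from $h$ Lanczos steps. With unit weights, these place at least $h-2$ eigenvalues at $\pm1$ [2, Theorem 5.1]. The limited memory preconditioners (LMP) of [9, 10] place $h$ eigenvalues at $1$ using $h$ products, but may be indefinite. The ideal absolute value preconditioners of [7, 14] cluster the whole spectrum, but presuppose the whole matrix. Each of these guarantees amounts to one eigenvalue per product.

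We ask how far this rate can be improved when all $n$ eigenvalues must be clustered. The lower bounds of [3, 5] concern eigenvalue estimation and the solution of one system, and do not answer this question. Define
$$\Gamma(A)=\frac n2+\frac1\pi\int_0^\infty\big|\operatorname{tr}A(A^2+y^2I)^{-1}\big|\,dy.\tag{1.2}$$
Our results are the following.

- If $\|A\|\le1$, $|\det A|^{-1/n}=n^{o(1)}$, and $\varepsilon\ge n^{-1/40}$, an $\varepsilon$-preconditioner can be built with at most $\Gamma(A)+o(n)$ products on average. Nothing else is assumed about the eigenvalues or eigenvectors (Theorem 5.3).
- If the trace in (1.2) keeps one sign, then $\Gamma(A)=\max\{p,q\}$. To leading order, the smaller cluster is then free (Proposition 5.4).
- Suppose $A$ is a Gaussian perturbation of fixed size of a known matrix of bounded norm, and $n^{-\beta}\le\varepsilon=o(1)$ with $\beta<1/2$. Then the optimal count is $\max\{p,q\}+o(n)$, with no sign condition, while one Lanczos run needs $n-o(n)$ steps (Theorem 5.5 and Corollary 6.2).
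- Without a known reference matrix, there are examples with $p=q$ and bounded condition number that need almost $n$ products for small fixed $\varepsilon$ (Proposition 6.3).

Only products are counted, and arithmetic is exact. Our preconditioners are dense, so the results concern the information supplied by products rather than limited memory implementations.

Section 2 collects preliminaries. Section 3 defines the preconditioners, and section 4 relates them to earlier classes. The upper bounds are proved in section 5 and the lower bounds in section 6. Section 7 discusses storage and cost.

Norms are Euclidean or spectral, and $|H|=(H^2)^{1/2}$. The compression of a symmetric matrix $H$ to a subspace $\mathcal V$ is written $H_{\mathcal V}$. Interlacing and the inequalities of Weyl and Mirsky can be found in [11].

## 2. Preliminaries.

**2.1. The known part of the matrix.** An algorithm chooses vectors $s_1,s_2,\dots$ adaptively, possibly at random, and receives $As_1,As_2,\dots$. We may take these vectors orthonormal. After $h$ products, let $S=[s_1\cdots s_h]$, let $\mathcal S$ be its range, and let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. With respect to $\mathcal S\oplus\mathcal S^\perp$,
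$$A=\begin{bmatrix}T&B^T\\B&C\end{bmatrix},\qquad \widehat A=A-\Pi A\Pi=\begin{bmatrix}T&B^T\\B&0\end{bmatrix}.\tag{2.1}$$
The matrix $\widehat A$ is known. The eigenvalues $\theta_j$ of $T$ are the *Ritz values*.

Set $\bar\kappa=|\det A|^{-1/n}$. If $\|A\|\le1$, then $1\le\bar\kappa\le\|A^{-1}\|$ and
$$\#\{j:|\lambda_j(A)|\le t\}\le\frac{n\log\bar\kappa}{\log(1/t)},\qquad0<t<1.\tag{2.2}$$

**2.2. Gaussian perturbations.** A GOE matrix $G$ of order $n$ is symmetric, with independent entries $G_{ij}\sim N(0,(1+\delta_{ij})/n)$ for $i\le j$. The probability that $\|G\|>3$ is exponentially small in $n$ [4]. We shall consider
$$A=A_0+\sigma G,\qquad\sigma>0,\tag{2.3}$$
where $A_0$ is symmetric and deterministic.

We use the following standard conditioning property [13], which follows by induction from orthogonal invariance. Given the algorithm's random choices and the products so far, the block $G_{\mathcal S^\perp}$ still has independent $N(0,(1+\delta_{ij})/n)$ entries, in any orthonormal basis determined by those data.

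By [1, Theorem 1], the expected number of eigenvalues of (2.3) in $[-t,t]$ is $O(nt/\sigma)$, uniformly in $A_0$. Integrating against $dt/t$ over $(0,1)$ gives
$$\mathbb E\max\{0,\log\bar\kappa\}=O(1)\qquad\text{for fixed }\sigma.\tag{2.4}$$

## 3. The class of preconditioners.

*Assumption* 3.1. The matrix $A$ is symmetric and nonsingular, $\|A\|\le1$, and $0<\varepsilon<1$.

Our preconditioners have the form
$$M=W\,|W\widehat AW|^{-1}W,\qquad W=\Pi+\omega(I-\Pi),\qquad\omega=4\|\widehat A^{-1}\|/\varepsilon.\tag{3.1}$$
The subspace $\mathcal S$ is built in two phases.

The first phase has a parameter $L\ge1$ and maintains an *active subspace* $\mathcal V\subseteq\mathcal S^\perp$. With $K=AST^{-1}S^TA$, put
$$X=-K_{\mathcal V},\qquad Z=A_{\mathcal V}+X.$$
Thus $Z$ is the active block of the Schur complement of $T$, and $X$ is its known part.

**Phase I (elimination with locking).** Start from $\mathcal S=\{0\}$, $\mathcal V=\mathbb R^n$, and $X=0$. Repeat the following until $\mathcal V=\{0\}$.

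1. Draw a unit vector $s$ uniformly from $\mathcal V$ and compute $As$. Write $Zs=ds+g$ with $g\perp s$.
2. Add $s$ to $\mathcal S$. Replace $\mathcal V$ by $\mathcal V\cap s^\perp$, and then $X$ by $X_{\mathcal V}-gg^T/d$.
3. If $Xv=xv$ for a unit vector $v$ and some $|x|>L$, *lock* $v$: replace $\mathcal V$ by $\mathcal V\cap v^\perp$, and then $X$ by $X_{\mathcal V}$. No product is spent on $v$.

If a pivot $d$ vanishes, we add the rest of $\mathcal V$ to $\mathcal S$, compute the corresponding products, and end the phase. Almost surely this happens only when $Z=0$.

By interlacing, step 2 moves at most one eigenvalue of $X$ outside $[-L,L]$. Hence every iteration starts with $\|X\|\le L$ and $\|Z\|\le L+1$. If Phase I performs $h$ products and $\nu$ locks, then
$$h+\nu=n,\qquad\nu\le h.\tag{3.2}$$

**Phase II (completion).** While there is a vector $z\ne0$ with
$$z\perp A\mathcal S,\qquad\varepsilon\|\widehat Az\|\le2\|\Pi z\|,\tag{3.3}$$
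compute the product with $s=\Pi z/\|\Pi z\|$ and add $s$ to $\mathcal S$.

The test (3.3) involves only known quantities. Moreover $\Pi z\ne0$, since otherwise $Az=\widehat Az=0$. The two phases together use at most $n$ products.

PROPOSITION 3.2. *Under Assumption 3.1, when Phase II ends, $\widehat A$ is nonsingular and has the inertia of $A$, and (3.1) is an $\varepsilon$-preconditioner.*

*Proof.* Since $\widehat AS=AS$, a null vector of $\widehat A$ would satisfy (3.3). So $\widehat A$ is nonsingular. For $r\in\mathcal S^\perp$, the vector $\widehat A^{-1}r$ is orthogonal to $A\mathcal S$, and the failure of (3.3) gives $\|\Pi\widehat A^{-1}\Pi\|\le\varepsilon/2$. As $\omega\ge1$, the matrix $H=W\widehat AW$ satisfies
$$\|H^{-1}\|\le\|\Pi\widehat A^{-1}\Pi\|+2\|\widehat A^{-1}\|/\omega\le\varepsilon.$$
Now $WAW=H+\Pi A\Pi$. Therefore $MA$ is similar, and $A$ is congruent, to
$$\operatorname{sign}(H)+|H|^{-1/2}\,\Pi A\Pi\,|H|^{-1/2}.$$
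The second term has norm at most $\varepsilon<1$. ∎

## 4. Relation with the AINV$\mathcal K$ and other classes.

Like an AINV$\mathcal K$ preconditioner, (3.1) takes a weighted absolute value of the explored part of $A$. This use of absolute values goes back to [7]. The main difference lies in the choice of $\mathcal S$.

To see what should be sought, suppose that $T=0$ and $n=2h$. Then $W\widehat AW=\omega\widehat A$, and the unknown block $C$ is negligible for large $\omega$. So $h$ products cluster $2h$ eigenvalues. This mechanism is known for saddle-point matrices, where the zero block is given. Constraint preconditioners obtain $2h$ unit eigenvalues from $h$ constraints [12], and augmented preconditioners produce clusters at $\pm1$ [8].

Here no zero block is given, and an approximate one must be created without wasting products. Each lock will turn out to provide, on average, one Ritz value near zero. Section 6 shows that in the model (2.3) such Ritz values are the only source of savings, and that the tridiagonal matrix underlying AINV$\mathcal K$ has too few of them.

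## 5. Spectral properties and number of products.

We first show that Phase II is short if there are enough small Ritz values.

LEMMA 5.1. *Let Assumption 3.1 hold and let $\varepsilon L>3$. Suppose Phase II starts with $\dim\mathcal S=h\ge n/2$, and that the $\nu=n-h$ smallest numbers $|\theta_j|$ have sum at most $\nu/L$. Then Phase II uses at most $n\log(2\bar\kappa)/\log(\varepsilon L/3)$ products.*

*Proof.* Let $D=|\det(A+iL\Pi)|$. At all times
$$D=|\det A|\,|\det(I+iL\Pi A^{-1}\Pi)|\ge\bar\kappa^{-n}.$$
At the start, (2.1), Weyl's inequality, and the arithmetic-geometric mean inequality give
$$\begin{aligned}D&=|\det(C+iLI)|\,|\det(T-B^T(C+iLI)^{-1}B)|\\&\le(2L)^\nu\prod_j(|\theta_j|+1/L)\le(2L)^\nu(2/L)^\nu2^{h-\nu}=2^n.\end{aligned}$$

Put $R=(A+iL\Pi)^{-1}$. For $r\in\mathcal S^\perp$ and $u=Rr$ we have $L\|\Pi u\|^2=\operatorname{Im}u^*r$, whence $\|\Pi R\Pi\|\le1/L$. Normalize $z$ in (3.3) so that $s=\Pi z$. Since $z=R(Az+iLs)$, adding $s$ to $\mathcal S$ multiplies $D$ by
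$$|1-iL\,s^TRs|=|s^TRAz|.$$
Here $Az\in\mathcal S^\perp$ and $\|Az\|\le2/\varepsilon+1\le3/\varepsilon$. Each product therefore multiplies $D$ by at most $3/(\varepsilon L)$. ∎

LEMMA 5.2. *Under Assumption 3.1, at the end of Phase I the $\nu$ smallest numbers $|\theta_j|$ have sum at most $\nu/L$.*

*Proof.* Let $(x_j,v_j)$ be the $j$th locked eigenpair. Using the matrices $S,T,K$ current at that lock, define
$$r_j=ST^{-1}S^TAv_j,\qquad f_j=SS^TAv_j.$$
Then $\|f_j\|\le1$ and $r_j^TAr_j=-x_j$. The vector $Ar_j=Kv_j$ has projection $f_j$ on the current $\mathcal S$, and projection $-x_jv_j$ on the active subspace just before the lock. It is thus orthogonal to all later vectors $s$ and to all later locked vectors.

Regard the final $T$ as an operator on the final $\mathcal S$. We obtain $Tr_j=f_j$, and $r_k^TTr_j=r_k^TAv_j=0$ for $k<j$. Hence $r_1,\dots,r_\nu$ are linearly independent and lie in the kernel of
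$$T+\sum_jf_jf_j^T/x_j.$$
The sum has nuclear norm at most $\nu/L$, and Mirsky's inequality gives the claim. ∎

It remains to count the locks. The proof shows that the integrand in (1.2), evaluated at $Z$, is transported toward large $y$. Every elimination that is not followed by a lock removes about $\pi/2$ from its integral.

THEOREM 5.3. *Let Assumption 3.1 hold, with $n\ge2$, $\varepsilon\ge n^{-1/40}$, and $L=n^{1/20}$. Put $\zeta=\log(2\bar\kappa)/\log n$. Then Phases I and II always produce an $\varepsilon$-preconditioner, and the expected number of products is at most*
$$\Gamma(A)+c\,n\sqrt\zeta,$$
*where $c$ is an absolute constant.*

*Proof.* The first claim is Proposition 3.2. Since at most $n$ products are used, we may assume that $n$ is large and $\zeta\le1$. By Lemmas 5.1 and 5.2, Phase II uses $O(n\zeta)$ products. In Phase I, $h-\nu$ is the number of products not followed by a lock. By (3.2), it suffices to prove
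$$\mathbb E(h-\nu)\le\frac2\pi\int_0^\infty\big|\operatorname{tr}A(A^2+y^2I)^{-1}\big|\,dy+O(n\sqrt\zeta).\tag{5.1}$$

Let $y=e^\tau$ range over $[y_-,y_+]=[L^{-1/2},L^{3/2}]$. A dot denotes $\partial/\partial\tau$. Integrals without limits are taken in $\tau$ over this range, which has length $2\log L$. If $N=\dim\mathcal V$ and $z_1,\dots,z_N$ are the eigenvalues of $Z$, set
$$a=\sum_j\frac{z_j^2}{z_j^2+y^2},\qquad\ell=\sum_j\frac{y^2}{z_j^2+y^2},\qquad\psi=\sum_j\frac{yz_j}{z_j^2+y^2}.$$
Then
$$a+\ell=N,\qquad\psi^2\le a\ell,\qquad\partial_\tau\log\det(Z+iyI)=\ell+i\psi.\tag{5.2}$$
Superscripts $+$ and $++$ denote quantities after steps 2 and 3, respectively.

*Effect of an elimination.* Let
$$w=s^TZ(Z+iyI)^{-1}s,\qquad\vartheta=-\arg w\in(-\pi/2,\pi/2).$$
Evaluating $\det(Z+iy(I-ss^T))$ in two ways gives
$$d\,\det(Z^++iyI)=w\,\det(Z+iyI).$$
Moreover $w+\dot w=s^TZ^2(Z+iyI)^{-2}s$ has modulus at most $\operatorname{Re}w$, so $|1+\dot w/w|\le1$. By (5.2),
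$$\ell^+\le\ell,\qquad\psi^+=\psi-\dot\vartheta,\qquad|\dot\vartheta|\le1.\tag{5.3}$$

*Effect of a lock.* Since $v$ is an eigenvector of $X^+$ and $\|Z^+-X^+\|\le1$,
$$Z^+=\begin{bmatrix}x+u_0&u^T\\u&Z^{++}\end{bmatrix},\qquad|u_0|\le1,\quad\|u\|\le1.$$
Thus $\det(Z^++iyI)=(x+iy+e)\det(Z^{++}+iyI)$, where $e=u_0-u^T(Z^{++}+iyI)^{-1}u$. For $y\ge y_-$, both $|e|$ and $|\dot e|$ are at most $2\sqrt L$, while $|x|>L$. Hence
$$\ell^{++}+i\psi^{++}=\ell^++i\psi^+-\frac{iy}{x+iy}+O(L^{-1/2}).\tag{5.4}$$

*Small eigenvalues.* Applying (2.2) with $t=L^{-1/4}$ shows that initially
$$\ell(y_-)\le4n\log\bar\kappa/\log L+nL^{-1/2}.$$
By (5.3) and (5.4), throughout Phase I we have $\ell(y_-)\le\ell_*:=c_0n\zeta$, for an absolute constant $c_0\ge2$.

At most $2\ell_*$ products are computed after $N$ falls below $2\ell_*$. From now on we consider only iterations starting with $N\ge2\ell_*$. For these, $N\ge n/\log n$ and $a(y_-)\ge N/2$. In particular $Z\ne0$. Since $y^2a$ increases with $y$,
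$$a\ge N/(2L^4)\qquad\text{on }[y_-,y_+].\tag{5.5}$$

*Averaging over $s$.* Given the past, $w$ has mean $w_0=(a-i\psi)/N$, and $\dot w$ has mean $\dot w_0$. Both are quadratic forms in $s$ whose matrices have norm at most one, so their variances are $O(1/N)$. Put $\vartheta_0=-\arg w_0=\arctan(\psi/a)$. Using $|\dot w/w|\le2$, we get
$$|\vartheta-\vartheta_0|\le\pi\frac{|w-w_0|}{|w_0|},\qquad|\dot\vartheta-\dot\vartheta_0|\le\frac{|\dot w-\dot w_0|+2|w-w_0|}{|w_0|}.\tag{5.6}$$
By (5.5), both right-hand sides have conditional expectation $O(L^4N^{-1/2})$ at each $y$.

Below, $\mathcal E$ denotes a nonnegative error, possibly different at each occurrence, whose conditional expectation is $O(L^{-1/2}\log n)$.

*The potential.* We smooth the absolute value, as is customary for transport equations [6]. Let
$$F(t)=\sqrt{t^2+n},\qquad\Phi=\int F(\psi).$$
We have $|F'|\le1$, $F''\le n^{-1/2}$, $0\le F-tF'\le\sqrt n$, and $|t|\le F\le|t|+\sqrt n$. Taylor's formula, (5.3), and (5.6) give
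$$\Phi^+-\Phi\le-\int F'(\psi)\dot\vartheta_0+\mathcal E.$$
Write $\vartheta_0=\gamma\psi$, where $\gamma=\int_0^1\operatorname{Re}(a+it\psi)^{-1}dt$. By (5.5) and $|\dot w_0|\le1$, we have $0<\gamma\le2L^4/N$ and $|\dot\gamma|\le4L^8/N$. Integration by parts yields
$$\begin{aligned}-\int F'(\psi)\dot\vartheta_0&=-\big[\gamma F(\psi)\big]_{y_-}^{y_+}+\int\dot\gamma\,\big(F(\psi)-\psi F'(\psi)\big)\\&\le-|\vartheta_0(y_+)|+|\vartheta_0(y_-)|+O(L^8\sqrt n\log n/N).\end{aligned}$$
The last error is $O(n^{-1/10}\log^2n)$, and it is absorbed in $\mathcal E$. By (5.2), $|\vartheta_0(y_-)|\le\sqrt{2\ell_*/N}$. Using (5.6) once more,
$$\Phi^+-\Phi\le-|\vartheta(y_+)|+\sqrt{2\ell_*/N}+\mathcal E.\tag{5.7}$$

*The upper endpoint.* Let $\tilde e=g^T(Z_{\mathcal V\cap s^\perp}+iyI)^{-1}g$. Block inversion gives $w=(d-\tilde e)/(d+iy-\tilde e)$. Since $\|Z\|\le L+1$, at $y=y_+$ we have $\tilde e=(\|g\|^2/iy)(1+O(L^{-1/2}))$, and so
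$$w=\frac{\|g\|^2/y-id}{y}\,\big(1+O(L^{-1/2})\big).$$
With $\xi=\|g\|^2/|d|$, it follows that
$$|\vartheta(y_+)|=\frac\pi2-\arctan\frac\xi{y_+}+O(L^{-1/2}).\tag{5.8}$$

By step 2, $\|X^+\|$ differs from $\xi$ by at most $L$. If no lock occurs, then $\xi\le2L$, and (5.8) equals $\pi/2+O(L^{-1/2})$. If a lock occurs, then $\big||x|-\xi\big|\le L$, and (5.4) and (5.8) give
$$\Phi^{++}-\Phi^+\le\int\frac{y|x|}{x^2+y^2}+\mathcal E\le\frac\pi2-\arctan\frac{|x|}{y_+}+\mathcal E\le|\vartheta(y_+)|+\mathcal E.$$

*Summation.* Combining the two cases with (5.7), the increment of $\Phi$ in one iteration is at most
$$-\frac\pi2\,\mathbf 1_{\{\text{no lock}\}}+\sqrt{2\ell_*/N}+\mathcal E.$$
Since $N$ decreases strictly, the middle terms sum to at most $2\sqrt{2\ell_*n}=O(n\sqrt\zeta)$. The errors have total expectation $O(nL^{-1/2}\log n)=O(n\sqrt\zeta)$. Finally $\Phi\ge0$, and its initial value exceeds the integral in (5.1) by at most $2\sqrt n\log L$. This proves (5.1). ∎

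The next result compares $\Gamma(A)$ with the inertia and with the condition number $\kappa(A)$.

PROPOSITION 5.4. *Let $A$ be symmetric and nonsingular.*

(i) *We have*
$$\max\{p,q\}\le\Gamma(A)\le n-\frac4\pi\min\{p,q\}\arctan\big(\kappa(A)^{-1/2}\big).$$
*Equality holds on the left if and only if the trace in (1.2) does not change sign.*

(ii) *Suppose that, as $n\to\infty$, the eigenvalue distribution of $A$ converges weakly to a probability density $f$ with $f(t)\ge f(-t)$ for $t>0$. Then $\Gamma(A)=\max\{p,q\}+o(n)$.*

*Proof.* The trace is $\sum_jk_{\lambda_j}(y)$, where $k_t(y)=t/(t^2+y^2)$ has integral $(\pi/2)\operatorname{sign}t$. This gives the left inequality and its equality case. For $0<t\le t'$, splitting the integral at $y=\sqrt{tt'}$ gives
$$\int_0^\infty|k_t-k_{t'}|\,dy=\pi-4\arctan\sqrt{t/t'}.$$
Forming $\min\{p,q\}$ pairs of eigenvalues of opposite signs gives the right inequality.

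For (ii), the map $t\mapsto k_t\in L^1(0,\infty)$ is bounded, and continuous for $t\ne0$. So the trace divided by $n$ converges in $L^1$ to $\int k_tf(t)\,dt$. This limit is nonnegative, and its integral is $(\pi/2)\lim(p-q)/n$. ∎

Item (ii), applied to $A$ or $-A$, covers every shift of a symmetric unimodal density, such as the semicircle density.

**5.1. Issues on sequences of systems.** In a sequence of systems, an earlier matrix $A_0$ may be known. If the change is Gaussian, the sign condition can be dropped.

THEOREM 5.5. *Fix $\sigma>0$ and $\beta<1/2$. Let $A$ be given by (2.3), with $A_0$ known and $\|A_0\|+3\sigma\le1$, and let $n^{-\beta}\le\varepsilon<1$. With probability tending to one, an $\varepsilon$-preconditioner can be built with at most $\max\{p,q\}+o(n)$ products.*

*Proof.* Put $\eta=n^{-1/2}\log n$, and modify Phase I as follows.

- Start from $X=A_0$, so that $Z=X+\sigma G_{\mathcal V}$ throughout.
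- In step 1, choose a unit vector $s\in\mathcal V$ with $s^TXs=0$ if one exists, and any unit vector in $\mathcal V$ otherwise.
- In step 3, lock $v=g/\|g\|$ exactly when $|d|\le\eta$ and $g\ne0$.

Almost surely $d\ne0$, and $g\ne0$ whenever $\dim\mathcal V\ge2$. By subsection 2.2, with probability tending to one, $\|A\|\le1$ and $|s^TGs|\le\eta$ at every step. We work on this event.

If an iteration with $\dim\mathcal V\ge2$ has no lock, then $X$ is definite and $d$ has the same sign. Suppose that $X$ is positive definite at the first such iteration. Afterwards $X$ has at most one nonpositive eigenvalue. This property persists, because an iteration with a lock only compresses $X$, and one without a lock again starts from a positive definite $X$. So all pivots without a lock are positive, except possibly one with $\dim\mathcal V=1$. The negative definite case is symmetric, and if there is no such iteration either case applies.

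Now write $T=\sum_jd_jl_jl_j^T$, where $l_j$ is the $j$th column of the unit lower triangular factor of $T$. Its entries below the diagonal are $s_k^Tg_j/d_j$ for $k>j$, and they vanish if iteration $j$ has a lock. Hence $T$ is within $\eta$ in norm of a matrix of rank at most $h-\nu$ with at most one negative eigenvalue.

It follows that at least $h-1$ Ritz values are at least $-\eta$. By interlacing and (2.2),
$$h\le1+p+n\log\bar\kappa/\log(1/\eta).$$
It also follows that $\nu=n-h$ Ritz values lie in $[-\eta,\eta]$. By Lemma 5.1 with $L=1/\eta$, Phase II uses $O(n\log(2\bar\kappa)/\log n)$ products. Both error terms are $o(n)$ in probability by (2.4), and Proposition 3.2 completes the proof. ∎

## 6. Lower bounds.

The following converse of Lemma 5.1 holds for every algorithm and every positive definite preconditioner.

THEOREM 6.1. *Let $A$ be given by (2.3). An algorithm, which may know $A_0$ and $\sigma$, stops after a possibly random number $h$ of products and returns a symmetric positive definite $M$. Let $0<\varepsilon\le10^{-4}$, and let $k$ be a positive integer with*
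$$\mu:=48\,\varepsilon\sigma^{-1}\sqrt{n/k}\le1/4.$$
*There are absolute constants $c_1,c_2>0$ such that the following holds outside an event of probability at most $c_1e^{-c_2k}$. If $\|A\|\le1$ and $M$ is an $\varepsilon$-preconditioner, then*

(i) *$h>\max\{p,q\}-k$;*

(ii) *at least $n-h-2k$ Ritz values lie in $[-4\mu,4\mu]$.*

*Proof.* Condition on the data available when the algorithm stops. We may assume $n-h\ge k$, since otherwise both claims are trivial. Choose an orthonormal basis $U$ of $\mathcal S^\perp$ such that $U^TMU=\operatorname{diag}(\mu_j)$ with $\mu_1\ge\mu_2\ge\cdots$. Put $J=M^{1/2}AM^{1/2}$.

*The case $\mu_k\ge\mu$.* We show that $M$ is an $\varepsilon$-preconditioner with conditional probability at most $c_1e^{-c_2k}$.

Let $\mathcal L$ be spanned by the first $k$ columns of $M^{1/2}U$, which are orthogonal. In the corresponding orthonormal basis, the entries of $J_{\mathcal L}$ are independent Gaussians with variances $\sigma^2\mu_i\mu_j(1+\delta_{ij})/n$. With $\rho=48\varepsilon$, these variances are at least $\rho^2(1+\delta_{ij})/k$. So, in distribution, $J=J_0+\Delta$, where $\Delta$ is $\rho$ times a GOE matrix of order $k$ supported on $\mathcal L$, independent of $J_0$. Condition also on $J_0$.

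Except with exponentially small probability, $\|\Delta\|\le3\rho$. If in addition $M$ is an $\varepsilon$-preconditioner, then all singular values of $J_0$ are at least $1/2$, and
$$\|J_0^2-I+J_0\Delta+\Delta J_0\|\le3\varepsilon+9\rho^2\le\rho/8.\tag{6.1}$$
It is therefore enough to bound the probability of (6.1) for such a $J_0$.

After changing the sign of $J$ if necessary, the nonnegative spectral subspace $\mathcal L_+$ of $(J_0)_{\mathcal L}$ has dimension at least $k/2$. Take a unit eigenvector $v\in\mathcal L_+$ of $(J_0)_{\mathcal L}$, with eigenvalue $\lambda\ge0$. Then
$$(J_0\Delta+\Delta J_0)v=(J_0+\lambda I)\Delta v,$$
and $\|(J_0+\lambda I)z\|\ge\|J_0z\|\ge\|z\|/2$ for $z\in\mathcal L_+$.

The component of $\Delta v$ in $\mathcal L_+$ is Gaussian with covariance at least $(\rho^2/k)I$, and it is independent of the remaining component. Once the latter is fixed, (6.1) confines the former to a ball of radius $\rho/4$. This has probability at most $\Pr(\chi^2_{\lceil k/2\rceil}\le k/16)$, which is exponentially small in $k$.

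*The case $\mu_k<\mu$.* Suppose that $\|A\|\le1$ and $M$ is an $\varepsilon$-preconditioner. Since $\|J^{-1}\|\le2$, the matrix $Y=U^TA^{-1}U$ satisfies
$$-2U^TMU\preceq Y\preceq2U^TMU.\tag{6.2}$$
Thus $|z^TA^{-1}z|\le\|z\|^2/2$ on a subspace of dimension $n-h-k+1$. All eigenvalues of $A^{-1}$ have modulus at least one, so this subspace meets the positive and the negative spectral subspaces of $A$ only in zero. This proves (i).

By (6.2), at least $n-h-2k$ eigenvalues of $Y$ lie in $[-2\mu,2\mu]$. For $u$ in the span of the corresponding eigenvectors, write $A^{-1}Uu=Sr+UYu$. By (2.1),
$$Tr=-B^TYu,\qquad Br=u-CYu.$$
Hence $\|r\|\ge\|u\|/2$ and $\|Tr\|\le4\mu\|r\|$. The linear map $u\mapsto r$ is injective, and (ii) follows. ∎

COROLLARY 6.2. *Fix $\sigma>0$, let $\|A_0\|+3\sigma\le1$ in (2.3), and let $\varepsilon\to0$ as $n\to\infty$. For every algorithm, the following holds with probability tending to one. If it returns an $\varepsilon$-preconditioner after $h$ products, then*

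(i) *$h\ge\max\{p,q\}-o(n)$;*

(ii) *$h\ge n-o(n)$, if the products are those of one Lanczos run whose starting vector is independent of $G$;*

(iii) *$h\ge\frac{2\beta}{2\beta+1}\,n-o(n)$, if $\varepsilon=n^{-\beta}$ with $\beta>0$ fixed.*

*Proof.* Take $k=\lceil\varepsilon n+\sqrt n\rceil$ in Theorem 6.1. Then $k\to\infty$, $k=o(n)$, and $\mu\to0$, which gives (i). Below, constants may depend on $\sigma$.

For (ii), let $\rho_{j+1}$ be the $j$th subdiagonal entry of the tridiagonal matrix $T$. Given the past, it is the norm of a Gaussian vector of dimension $n-j$ with covariance $(\sigma^2/n)I$. So the conditional mean of $\rho_{j+1}^{-1/2}$ is $O((n/(n-j))^{1/4})$. Markov's inequality, the bound $n^n/n!\le e^n$, and a union bound over $h$ give
$$\rho_2\cdots\rho_h\ge e^{-O(n)}$$
with probability tending to one. This product is a minor of $T$ of order $h-1$, so it is at most the product of the $h-1$ largest singular values of $T$. By Theorem 6.1(ii), it is at most $(4\mu)^{n-h-2k-1}$. Hence $n-h=o(n)$.

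For (iii), take instead $k=\lceil n/\log n\rceil$, so that $\mu=n^{-\beta+o(1)}$. Given the past, each successive pivot of $T$ is Gaussian with variance $2\sigma^2/n$. The same moment argument and Theorem 6.1(ii) give
$$e^{-O(n)}n^{-h/2}\le|\det T|\le(4\mu)^{n-h-2k}.$$
Thus $\beta(n-h)\le h/2+o(n)$. ∎

Item (i) matches Theorem 5.5. Item (ii) applies to every positive definite member of the AINV$\mathcal K$ class, however its parameters are chosen from the Lanczos data. For $A_0=0$ we have $\max\{p,q\}=n/2+o(n)$, so item (iii) shows that Theorem 5.5 fails for every $\beta>1/2$. Letting $\beta\to\infty$ shows that clustering the whole spectrum *exactly* needs $n-o(n)$ products.

Finally, we show that $\Gamma(A)$ cannot be replaced by $\max\{p,q\}$ in Theorem 5.3.

PROPOSITION 6.3. *For every $\delta\in(0,1/2)$ there are $\sigma,\varepsilon>0$ and random symmetric matrices $A$ of even order $n$ such that, for every algorithm, the following holds with probability tending to one:*

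(i) *$p=q=n/2$, $\|A\|\le1$, and $\|A^{-1}\|\le1/\sigma$;*

(ii) *if the algorithm returns an $\varepsilon$-preconditioner, it uses at least $(1-\delta)n$ products.*

*Proof.* Let $m=n/2$, and let $\Xi$ be an $n\times m$ standard Gaussian matrix independent of $G$. For $\sigma\le0.002$, put
$$A=P-4\sigma I+\sigma G,\qquad P=\Xi\Xi^T/(4n).$$
With probability tending to one, the $m$ nonzero eigenvalues of $P$ lie in $[0.02,0.75]$ [4], and $P-7\sigma I\preceq A\preceq P-\sigma I$. This gives (i).

Adding products if necessary, assume $h\ge m$. We use the Wishart conditioning argument of [3]. Reveal $G$ at the outset. After each product, reveal $\Xi^T$ on $\mathcal S$ and $\Xi$ on $\Xi^T\mathcal S$. These data determine the products, and the remaining block of $\Xi$ is still standard Gaussian.

The $j$th pivot of $S^T\Xi\Xi^TS$ is the squared distance of $\Xi^Ts_j$ from the span of its predecessors. For $j\le m$ it is therefore conditionally $\chi^2_{m-j+1}$. So, with probability tending to one, the compression of $P$ to the first $m$ vectors has determinant at least $e^{-cn}$, where $c$ is absolute.

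This compression has norm at most one. Hence at most $cn/\log(1/(8\sigma))$ of its eigenvalues are below $8\sigma$. Choose $\sigma$ so that this number is at most $\delta n/2$. By interlacing, at least $m-\delta n/2$ final Ritz values are at least $\sigma$, while at most $m$ exceed $-\sigma$. Thus at most $\delta n/2$ lie in $(-\sigma,\sigma)$.

Apply Theorem 6.1 conditionally on $\Xi$, with $k=\lfloor\delta n/4\rfloor$ and $\varepsilon$ so small that $4\mu<\sigma$. If the algorithm succeeds, then $n-h-2k\le\delta n/2$, which is (ii). ∎

## 7. Storage and computational cost.

The construction stores $O(n^2)$ numbers. A direct implementation uses one symmetric eigendecomposition of order at most $n$ per product. In contrast, AINV$\mathcal K$ stores $h+1$ vectors. The relative error term in Theorem 5.3 decreases only logarithmically, and we make no claim about moderate $n$ or about rounding errors.

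The clustering is not obtained at the price of an uncontrolled residual norm. With $\widetilde C=\Pi A\Pi$, the identity
$$\widehat A^{-1}=A^{-1}+A^{-1}\big(\widetilde C+\widetilde C\widehat A^{-1}\widetilde C\big)A^{-1}$$
gives $\|\widehat A^{-1}\|\le3\|A^{-1}\|^2$ at termination. Therefore
$$\kappa(M)\le2\omega^4\le2\big(12\|A^{-1}\|^2/\varepsilon\big)^4.$$
The residual polynomial $(1-t^2)^j$ then shows that $2j$ steps of preconditioned MINRES on (1.1) multiply the Euclidean residual norm by at most $\kappa(M)^{1/2}(3\varepsilon)^j$.

## 8. Conclusions.

We have studied the number of products needed to cluster a whole indefinite spectrum with a positive definite preconditioner. In the Gaussian model, the rate of one eigenvalue per product obtained in [2] is asymptotically optimal for this task if the products come from one Lanczos run or if the clustering must be exact. With other products, a known reference matrix, and a vanishing tolerance $\varepsilon\ge n^{-\beta}$ with $\beta<1/2$, the optimal count drops to $\max\{p,q\}+o(n)$. For an arbitrary matrix with $\|A\|\le1$ and $\bar\kappa=n^{o(1)}$, at most $\Gamma(A)+o(n)$ products suffice on average when $\varepsilon\ge n^{-1/40}$.

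Two questions remain open. We have not determined the optimal count without a reference matrix when the trace in (1.2) changes sign. We also do not know whether the bound in Corollary 6.2(iii) is attained for $\beta>1/2$.
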